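\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cml}{\mathcal C_\mu^L(\mathbb R^d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Exact minimax error with biased gradients]{First-Order Methods with Biased Gradient Estimates: The Exact Minimax Error and the Frontier between Speed and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the smallest suboptimality that a first-order method can guarantee after $K$ queries to an $L$-smooth, $\mu$-strongly convex function, when each gradient carries an arbitrary error of norm at most $\delta$. For every $K$, every $0\le\mu<L$, every initial distance $R$ and every $\delta>0$, this minimax error is the value of an explicit semidefinite program in $2K+1$ variables. A momentum method that stores two vectors attains it. No deterministic method does better in dimension $d\ge 2K+2$, even with exact function values. As consequences we obtain the exact Pareto frontier between speed and worst-case robustness, and the exact minimax risk-sensitive cost under biased light-tailed errors for an explicit range of the risk parameter. We also find a phase transition at $\delta=\mu R$. Above it, the error floor is reached after finitely many queries; for $\mu=0$ their number is asymptotic to $\pi\sqrt{LR/(2\delta)}$. Below it, the floor $\delta^2/(2\mu)$ is approached at a linear rate that we compute for each $\kappa=L/\mu$. This rate is $1-\sqrt{2/\kappa}+O(1/\kappa)$, which is strictly slower than the optimal rate with exact gradients.
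\end{abstract}

\maketitle

\section{Introduction}

Gradients obtained from finite differences, compressed messages or truncated inner solves contain errors that do not average out. Such biased errors limit the accuracy that a method can reach. They may also change which method is best, because the momentum that speeds up convergence carries old errors forward as well.

G\"urb\"uzbalaban, Syed and Aybat \cite{GSA} study this tension for generalized momentum methods, a family with three constant parameters. They relate the risk-sensitive index of these methods to their $H_\infty$-norm, and trace a Pareto frontier between rate and risk on quadratics. For general smooth strongly convex functions and biased errors they prove upper bounds, and observe a similar trade-off between the bounds. This leaves open how much of the trade-off belongs to the problem, and how much to the family of methods or to its analysis. To decide, one needs the best guarantee over \emph{all} first-order methods.

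With exact gradients, the best guarantee after $K$ queries is known. Drori found it for smooth convex functions \cite{D17} and, recently, for smooth strongly convex functions \cite{D26}. We find it for gradients with biased errors of any size. Throughout, performance is measured by the suboptimality of the returned point.

\smallskip\noindent\textbf{Contributions.}
First, we show that the minimax error equals the value of a small convex program, for all values of the problem parameters (Theorem~\ref{thm-main}). A solution of the program gives the coefficients of an optimal momentum method. Its Lagrange multipliers give a function and an error sequence that defeat every method. The main difficulty lies in the second step. The program uses only $2K+1$ inequalities between gradients, so its multipliers need not come from a convex function at all. We prove that they do, by a backward induction that uses the equality of the error bounds at consecutive steps.

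Second, we characterize all pairs $(C_0,C_1)$ for which some method guarantees
\[
f(x_K)-f_*\le C_0\|x_0-x_*\|^2+C_1\max_k\|w_k\|^2,
\]
where $w_k$ are the gradient errors (Corollary~\ref{cor-pareto}). The same methods are exactly minimax for biased random errors, both in expectation and for the risk-sensitive cost (Corollary~\ref{cor-risk}).

Third, we determine how the minimax error approaches its floor. If $\delta>\mu R$, finitely many queries reach the floor and further queries are useless; we find their number with its sharp constant (Theorem~\ref{thm-finite}). If $\delta<\mu R$, we find the exact linear rate of approach (Theorem~\ref{thm-rate}). For large $\kappa$ its exponent is smaller than the noiseless one by a factor $\sqrt2$, however small $\delta$ is. In this sense a trade-off between speed and robustness is present for every method.

\section{Related Work}

Trade-offs between rate and sensitivity to unbiased noise are studied for constant-parameter methods in \cite{AFGO,VL,MRJ}. For deterministic errors, \cite{G} analyzes the $H_\infty$-norm of momentum methods and shows that its square is at least $1/(2\mu)$. The paper \cite{GSA} extends this line to biased sub-Gaussian errors.

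Accelerated methods with inexact gradients are analyzed in \cite{dA,CDO,VGDS,VTG}. Devolder, Glineur and Nesterov \cite{DGN} prove, for a different inexact oracle and up to constants, that fast methods must accumulate errors. Liu and Davanloo Tajbakhsh \cite{LT} use performance estimation to bound the effect of absolute errors on generalized optimized and fast gradient methods. To our knowledge, none of these upper bounds has been matched exactly by a lower bound over all methods.

Our closest antecedents concern exact gradients. Performance estimation \cite{DT14,THG} led to the optimized gradient method \cite{KF}, whose optimality was proved in \cite{D17}. For strongly convex functions, the exact complexity is found in \cite{DT22,TD} for the distance to the minimizer and in \cite{D26} for function values. The optimal linear rate in function value is $(1-\kappa^{-1/2})^2$ \cite{VFL,DT22}. From these works we take the pattern of inequalities in the upper bound, and the idea of a hard function that reveals one direction per query to a resisting oracle \cite{NY}. With errors, a gradient also has components along directions that are not yet revealed, and controlling them is the new part of the lower bound. The orthogonal decomposition in our upper bound follows the innovations approach to $H_\infty$ filtering \cite{HSK}.

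For centered noise, Grimmer and Shen \cite{GS} give an exact analysis and optimal stepsizes for stochastic gradient descent, and van Parys \cite{vP} gives a stochastic subgradient method with an optimal failure exponent.

\smallskip\noindent\textbf{Notation.}
For $0\le\mu<L$, let $\Cml$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write
\[
q=\mu/L,\qquad \bar q=1-q,\qquad \kappa=1/q,\qquad \Lambda=\bar q/q=\kappa-1 .
\]
When $\mu=0$, a term $-\Lambda t^2$ stands for the constraint $t=0$. Finally, $t_+=\max\{t,0\}$.

\section{Preliminaries}

Let $f\in\Cml$ have a minimizer $x_*$ with $\|x_0-x_*\|\le R$, where $R>0$, and put $f_*=f(x_*)$. A \emph{method} queries $K\ge1$ points $y_1,\dots,y_K$, receives
\[
\tilde\nabla f(y_k)=\nabla f(y_k)+w_k,
\]
and returns a point $x_K$. Each query, and the output, may be any deterministic function of $x_0$, the problem parameters and the earlier answers.

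\begin{assumption}\label{ass}
The errors satisfy $\|w_k\|\le\delta$ for all $k$, where $\delta>0$. They are otherwise arbitrary.
\end{assumption}

\subsection{The minimax error}
Define
\[
\cE_K=\inf_{\text{methods}}\ \sup_{f,\,w}\ \bigl(f(x_K)-f_*\bigr),
\]
where $f$ is as above and $w$ satisfies Assumption~\ref{ass}. The errors can cancel any gradient of norm at most $\delta$. This leads to the \emph{error floor}
\begin{equation}\label{floor}
\cE_\infty=\frac{L}{2\bar q}\max_{0\le r\le R}\Bigl[\bar qr^2-\bigl(r-\tfrac\delta L\bigr)_+^2\Bigr]
=\begin{cases}\dfrac{\delta^2}{2\mu},&\delta\le\mu R,\\[2ex]
\dfrac{LR^2}{2}-\dfrac{(LR-\delta)_+^2}{2(L-\mu)},&\delta>\mu R.\end{cases}
\end{equation}

\subsection{A convex program}
\begin{definition}
A \emph{design} consists of numbers $0=A_0\le A_1\le\dots\le A_K\le A_{K+1}=1$ and $\gamma_1,\dots,\gamma_K\ge0$. We put $\lambda_k=A_k-A_{k-1}$ and $\Gamma=\sum_k\gamma_k$.
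\end{definition}

For $j\le K$ let $\cS_j=\{s\in\R^{K+1}:s_{j+1}=\dots=s_{K+1}\}$, and let $\cS_{K+1}=\R^{K+1}$. For $1\le j\le K+1$, $v\in\R$ and $s\in\cS_j$, set
\begin{equation}\label{Q}
Q_j(v,s)=\sum_{k=1}^{K+1}\lambda_k(2vs_k-s_k^2)-\sum_{k=1}^{K}A_k(s_{k+1}-s_k)^2-\sum_{k<j}\gamma_ks_k^2-\mathbf 1_{j\le K}\,\Lambda s_{K+1}^2,
\end{equation}
and
\[
Z_j=\max_{s\in\cS_j}Q_j(1,s),\qquad Z=\max_{1\le j\le K+1}Z_j .
\]
Clipping the entries of $s$ to $[0,1]$ does not decrease $Q_j(1,s)$, so these maxima are attained in $[0,1]^{K+1}$. By homogeneity, $Q_j(v,s)\le Zv^2$. Our program is
\begin{equation}\label{U}
\cU_K=\min_{\text{designs}}\ \Bigl\{\frac{L(Z-q)}{2\bar q}\,R^2+\frac{\Gamma}{2(L-\mu)}\,\delta^2\Bigr\}.
\end{equation}
Each $Q_j$ is affine in the design. Hence \eqref{U} is a semidefinite program in the variables $(A,\gamma,Z)$. Its minimum is attained, since the objective is continuous and tends to infinity with $\Gamma$.

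\section{Exact Analysis of the Minimax Error}

Fix a design. For each $j\le K$ choose
\begin{equation}\label{coef}
(v_j,\tilde s^{\,j})\in\operatorname*{argmax}_{v\in\R,\ s\in\cS_j}\ \bigl\{Q_j(v,s)-Zv^2-\gamma_j(1-s_j)^2\bigr\}.
\end{equation}
A maximizer exists because the objective is a nonpositive quadratic. Put
\[
\beta_j=A_j(v_j-\tilde s^{\,j}_j),\qquad \alpha_j=v_j-\beta_j,\qquad \nu_j=\frac{1-A_j}{\bar qA_j},
\]
with $\nu_j=0$ if $A_j=0$. Starting from $x_0$ and $m_0=0$, the method of the design is
\begin{equation}\label{method}
\begin{aligned}
y_k&=x_{k-1}+\nu_km_{k-1},&\qquad z_k&=\tfrac1L\bigl[\tilde\nabla f(y_k)-\mu(y_k-x_{k-1})\bigr],\\
x_k&=x_{k-1}-\alpha_kz_k,& m_k&=m_{k-1}+\beta_kz_k .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm-upper}
For every design, every dimension, every $f\in\Cml$ with a minimizer $x_*$, and all errors $w_1,\dots,w_K$, the method \eqref{method} satisfies
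\begin{equation}\label{guarantee}
f(x_K)-f_*\le\frac{L(Z-q)}{2\bar q}\|x_0-x_*\|^2+\frac1{2(L-\mu)}\sum_{k=1}^K\gamma_k\|w_k\|^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app-upper}.\end{proof}

Our main result is that the best of these guarantees cannot be improved by any method.

\begin{theorem}\label{thm-main}
Let $K\ge1$, $0\le\mu<L$, $R>0$, $\delta>0$ and $d\ge2K+2$. Then
\[
\cE_K=\cU_K\ge\cE_\infty,
\]
and the method \eqref{method} of an optimal design attains $\cE_K$. The value is unchanged if methods also receive the exact values $f(y_k)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app-lower}.\end{proof}

From now on, minimax statements refer to dimension $d\ge2K+2$.

\begin{remark}
For $K=1$ and $\mu=0$, the optimality conditions in Appendix~\ref{app-lower} can be solved by hand. If $\delta=LR\sin\vartheta$ with $0<\vartheta\le\pi/6$, then
\[
\cE_1=\tfrac12LR^2\sin^2(\vartheta+\pi/6),
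\]
attained by one gradient step of size $(3-\sqrt3\tan\vartheta)/(2L)$. As $\delta\to0$ we recover the known step $3/(2L)$ and error $LR^2/8$. At $\delta=LR/2$ the step is $1/L$ and the error equals the floor.
\end{remark}

\subsection{The Pareto frontier}
\begin{corollary}\label{cor-pareto}
Let $C_0,C_1\ge0$. Some method satisfies
\[
f(x_K)-f_*\le C_0\|x_0-x_*\|^2+C_1\max_k\|w_k\|^2
\]
for all $f\in\Cml$ with a minimizer $x_*$ and all errors if and only if some design has $L(Z-q)\le2\bar qC_0$ and $\Gamma\le2(L-\mu)C_1$.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{guarantee}. The pairs that admit such a design form a closed, convex, upward closed subset of the nonnegative quadrant. A pair outside it is strictly separated from it by a nonnegative normal vector, which we may perturb to a positive one, $(R^2,\delta^2)$. Then $C_0R^2+C_1\delta^2<\cU_K$, so by Theorem~\ref{thm-main} no method achieves the pair.
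\end{proof}

\subsection{Biased random errors and the risk-sensitive cost}
Let the errors now be adapted to a filtration $(\mathcal F_k)$. We use the light-tail condition of \cite{NJLS} without its centering hypothesis:
\begin{equation}\label{tail}
\mathbb E\bigl[\exp(\|w_k\|^2/\delta^2)\mid\mathcal F_{k-1}\bigr]\le e .
\end{equation}

\begin{corollary}\label{cor-risk}
Take an optimal design and put $\theta_*=2(L-\mu)/(\delta^2\max_k\gamma_k)\in(0,\infty]$.
\begin{itemize}
\item[(i)] Over all errors with $\mathbb E\|w_k\|^2\le\delta^2$, the minimax value of $\mathbb E[f(x_K)-f_*]$ is $\cU_K$.
\item[(ii)] Over all errors satisfying \eqref{tail}, and for every finite $\theta\in(0,\theta_*]$, the minimax value of $\theta^{-1}\log\mathbb E\exp\bigl(\theta(f(x_K)-f_*)\bigr)$ is $\cU_K$.
\end{itemize}
The method \eqref{method} attains both values. In case \textup{(ii)} it satisfies $\mathbb P(f(x_K)-f_*\ge\cU_K+t)\le e^{-\theta t}$ for $t>0$.
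\end{corollary}
\begin{proof}
Both classes contain the deterministic sequences of Assumption~\ref{ass}, which gives the lower bounds. Taking expectations in \eqref{guarantee} proves (i). For (ii), the numbers $c_k=\theta\gamma_k\delta^2/(2(L-\mu))$ lie in $[0,1]$, so Jensen's inequality gives $\mathbb E[\exp(c_k\|w_k\|^2/\delta^2)\mid\mathcal F_{k-1}]\le e^{c_k}$. Exponentiate \eqref{guarantee} and apply this for $k=K,\dots,1$. The tail bound follows from Markov's inequality.
\end{proof}

\begin{remark}
The tail assumption of \cite{GSA} with variance proxy $\sigma^2$ implies \eqref{tail} with $\delta^2=5\sigma^2$. It also admits every deterministic sequence with $\|w_k\|^2\le2\sigma^2\log2$. For that assumption, the minimax values therefore lie between the values of \eqref{U} at these two levels of $\delta$.
\end{remark}

\section{Convergence to the Error Floor}

If $\delta\ge LR$, returning $x_0$ is optimal. Below this level there are two regimes.

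\begin{theorem}\label{thm-finite}
Let $\mu R<\delta<LR$. There is a smallest finite $K_*$ such that $\cE_K=\cE_\infty$ for all $K\ge K_*$. As $L\to\infty$ with $\mu,R,\delta$ fixed,
\[
K_*=(1+o(1))\sqrt{2LR}\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\delta-\mu R\sin^2\vartheta}} .
\]
In particular, $K_*=(1+o(1))\,\pi\sqrt{LR/(2\delta)}$ when $\mu=0$.
\end{theorem}

\begin{theorem}\label{thm-rate}
Let $0<\delta<\mu R$, and let $\zeta\in(0,\frac12)$ be the unique root of $(\kappa-1)\zeta^2(2-\zeta)=1-2\zeta$. Then $\cE_K>\delta^2/(2\mu)$ for all $K$, and
\[
\lim_{K\to\infty}\Bigl(\cE_K-\frac{\delta^2}{2\mu}\Bigr)^{1/K}=\varrho:=\frac{1-2\zeta}{1-\zeta^2}.
\]
\end{theorem}
\begin{proof}[Proofs]See Appendix~\ref{app-floor}.\end{proof}

\begin{remark}
The rate $\varrho$ does not depend on $\delta$, and $\varrho=1-\sqrt{2/\kappa}+O(1/\kappa)$. It exceeds the noiseless rate $(1-\sqrt q)^2$ for every $\kappa$. Indeed, the decreasing function $r\mapsto\Lambda(1-r)^2/r$ equals $2-\zeta\varrho<2$ at $\varrho$ and is at least $4$ at $(1-\sqrt q)^2$. The coefficient $1/(2\mu)$ of the floor is the lower bound on $H_\infty^2$ from \cite{G}. Thus $\varrho$ is the best rate at which any method can approach this level of robustness.
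\end{remark}

\section{Conclusion}

We have found the exact minimax error of smooth convex and strongly convex minimization with bounded biased gradient errors, together with a momentum method that attains it. This gives the frontier between speed and robustness over all deterministic first-order methods, and sharp laws for convergence to the error floor. The optimal method depends on the horizon, and the lower bound requires a dimension proportional to it. We do not determine the corresponding frontier for cumulative suboptimality, or for errors constrained only in total energy.

\appendix

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

In all appendices we translate the space and divide $f$, $w_k$ and $\delta$ by $L$. Thus $x_0=0$, $L=1$ and $\mu=q$.

Put $v=-x_*$, $y_{K+1}=x_K$, and
\[
g_k=\nabla f(y_k)-qy_k,\qquad o_k=g_k+w_k,\qquad X_k=\bar qA_ky_k,\qquad X_0=0 .
\]
The function $\varphi=f-f_*-\frac q2\|\cdot-x_*\|^2$ is convex and $\bar q$-smooth, and $\nabla\varphi(y_k)=g_k-qv$. Therefore
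\[
\varphi(y_k)-\varphi(y)\le\ip{\nabla\varphi(y_k)}{y_k-y}-\tfrac1{2\bar q}\|\nabla\varphi(y_k)-\nabla\varphi(y)\|^2 .
\]
Take $y=x_*$ with weight $\lambda_k$ and $y=y_{k-1}$ with weight $A_{k-1}$, and sum over $k\le K+1$. The left sides add up to $\varphi(x_K)$. After expanding, we obtain
\[
2\bar q\,(f(x_K)-f_*)\le J(v,g,o,X)+(Z-q)\|v\|^2+\sum_k\gamma_k\|w_k\|^2,
\]
where $J$ is the sum, over the $d$ Cartesian coordinates, of the scalar quadratic form
\begin{align*}
J(v,g,o,X)={}&\sum_{k=1}^{K+1}\bigl[\lambda_k(2vg_k-g_k^2)+2g_k(X_k-X_{k-1})\bigr]+\frac q{\bar q}X_{K+1}^2-Zv^2\\
&-\sum_{k=1}^K\bigl[A_k(g_{k+1}-g_k)^2+\gamma_k(o_k-g_k)^2\bigr].
\end{align*}
It suffices to show that $J\le0$ in each coordinate.

Optimality of the common last entries in \eqref{coef} gives $\tilde s^{\,j}_k=q\alpha_j$ for $k>j$. For $j\le K$ define $\xi^j=(v_j,\tilde s^{\,j},o^j,X^j)$ by
\[
o^j_k=\begin{cases}0,&k<j,\\1,&k=j,\\q\alpha_j,&k>j,\end{cases}
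\qquad
X^j_k=\begin{cases}0,&k\le j,\\ \beta_j-A_k(v_j-q\alpha_j),&k>j.\end{cases}
\]
Note that $X^j_{K+1}=-\bar q\alpha_j$. At $\xi^j$, the derivatives of $J$ in $v,g_1,\dots,g_j$ vanish by \eqref{coef}. Direct substitution shows that its derivatives in $g_k,o_k,X_k$ vanish for $k>j$.

Hence $\xi^j$ is $J$-orthogonal to every vector whose entries $o_k,X_k$ vanish for $k\le j$. This includes $\xi^i$ for $i>j$, and every vector $(v',g',0,0)$. Moreover, $J(\xi^j)$ is the maximum in \eqref{coef}, which is nonpositive, and
\[
J(v',g',0,0)=Q_{K+1}(v',g')-Zv'^2\le0 .
\]
Finally, \eqref{method} gives $o=\sum_jz_jo^j$ and $X=\sum_jz_jX^j$. So $(v,g,o,X)=\sum_jz_j\xi^j+(v',g',0,0)$ for some $v',g'$, and
\[
J(v,g,o,X)=\sum_jz_j^2J(\xi^j)+J(v',g',0,0)\le0. \qquad\qed
\]

\section{Proof of Theorem \ref{thm-main}}\label{app-lower}

Theorem~\ref{thm-upper} gives $\cE_K\le\cU_K$. We prove the reverse inequality. For $g\in\R^{K+1}$, let $\|g\|_{>k}$ be the norm of the coordinates of index greater than $k$, and define $\|g\|_{\ge k}$ and $\|g\|_{\le k}$ likewise.

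\subsection{Hard functions}
\begin{lemma}\label{lem-chain}
Let $v,g_1,\dots,g_{K+1}\in\R^{K+1}$ with $0<\|v\|\le R$, and put $d_k=g_k-g_{k+1}$. Suppose that, for each $k\le K$:
\begin{itemize}
\item[(a)] the first $k-1$ coordinates of $d_k$ vanish;
\item[(b)] $\|g_k\|_{>k}\le\delta$;
\item[(c)] $\ip{d_k}{v}\ge0$, and $\ip{d_k}{v}\ge\ip{d_k}{g_i}$ for all $i\le k$.
\end{itemize}
Then, for $d\ge2K+2$ and even with exact function values,
\begin{equation}\label{chainvalue}
2\bar q\,\cE_K\ge2\ip{g_{K+1}}{v}-\|g_{K+1}\|^2-\Lambda\|g_{K+1}\|_{\le K}^2-q\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Embed $\R^{K+1}$ in $\R^d$ by orthonormal vectors $e_1,\dots,e_{K+1}$, to be chosen below. Define
\[
F(u)=\frac1{\bar q}\Bigl[\frac q2(\|u\|^2-\|v\|^2)+\max_i\ip{g_i}{u+v}\Bigr],\qquad
f(y)=\min_{\|u\|\le\|v\|}\Bigl\{F(u)+\frac12\|y-u\|^2\Bigr\}.
\]
As the Moreau envelope of a $(q/\bar q)$-strongly convex function, $f$ is $1$-smooth and $q$-strongly convex. Its minimizers lie in the ball of radius $\|v\|$, and $f_*\le F(-v)=0$.

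Let $y$ be orthogonal to $e_k,\dots,e_{K+1}$. Solve the problem defining $f(y)$ with the maximum restricted to $i\le k$. By the optimality conditions, the solution has the form
\[
u=c(\bar qy-\bar g),\qquad c\in(0,1],\quad \bar g\in\operatorname{conv}\{g_1,\dots,g_k\}.
\]
For $l\ge k$, (a) and (c) give $\ip{d_l}{u+v}=\ip{d_l}{v}-c\ip{d_l}{\bar g}\ge0$. So no omitted piece exceeds the $k$th piece at $u$, and $u$ solves the full problem. Consequently
\[
\nabla f(y)=y-u=(1-c\bar q)y+c\bar g .
\]
By (b), the component of this vector along $e_{k+1},\dots,e_{K+1}$ has norm at most $\delta$. The value $f(y)$, the scalar $c$ and the weights of $\bar g$ can be computed from $\|y\|$ and the numbers $\ip{y}{e_j}$, $j<k$.

Now run any method. After its $k$th query, choose $e_k$ orthogonal to $y_1,\dots,y_k,e_1,\dots,e_{k-1}$. Answer with $\nabla f(y_k)$ minus its component along $e_{k+1},\dots,e_{K+1}$. This answer does not depend on the vectors still to be chosen. At the end choose $e_{K+1}$ orthogonal to all queries, to $e_1,\dots,e_K$ and to $x_K$. This is possible as $d\ge2K+2$. The answers are then consistent with $f$ and with errors of norm at most $\delta$.

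In the definition of $f(x_K)$, drop the constraint on $u$, keep only the piece $i=K+1$, and use $\|x_K-u\|^2\ge\ip{u}{e_{K+1}}^2$. Minimizing over $u$ gives \eqref{chainvalue}.
\end{proof}

Taking $v=re_{K+1}$ and all $g_k=\min\{\delta,r\}e_{K+1}$ shows that $\cE_K\ge\cE_\infty$. This proves the theorem when $\cU_K\le\cE_\infty$. It remains to construct suitable vectors when
\begin{equation}\label{above}
\cU_K>\cE_\infty .
\end{equation}

\subsection{The maximizers of $Q_j$}
Every design has $Z>q$. To see this, let $l$ be the first index with $A_l>0$. If $l=K+1$, then $Z_l=1$. Otherwise take $s_k=0$ for $k<l$, $s_l=q+\xi$, and $s_k=q$ for $k>l$. This gives $Q_l(1,s)=q+2A_l\xi(\bar q-\xi)>q$ for small $\xi>0$.

Consider now any design with $A_1>0$. Then $Q_j(1,\cdot)$ is strictly concave on $\cS_j$; let $s^j\in[0,1]^{K+1}$ be its maximizer. Starting from $\rho_0=B_0=0$, define
\begin{equation}\label{rec}
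a_k=A_k-\rho_{k-1}A_{k-1},\qquad B_k=\lambda_k+\rho_{k-1}B_{k-1},\qquad \rho_k=\frac{A_k}{a_k+A_k+\gamma_k},
\end{equation}
and $T_k(z)=\rho_k(z+B_k/A_k)$. By induction, $0<B_k\le a_k$, $0<\rho_k<1$, $T_k(0)>0$ and $T_k(1)\le1$. Let $c_k>0$ be the fixed point of $T_k$, so that
\begin{equation}\label{fixed}
T_k(z)=(1-\rho_k)c_k+\rho_kz,\qquad \rho_kB_k=A_k(1-\rho_k)c_k .
\end{equation}
Write $\omega_j=s^j_j$, $h_j=s^j_j-s^j_{j+1}$ for $j\le K$, and $h_{K+1}=0$. Eliminating $s_1,s_2,\dots$ in turn from the stationarity equations gives
\begin{align}
s^j_k&=T_k(s^j_{k+1})&&(k<j),\label{B1}\\
s^j_{j+1}&=q(1-A_j+A_j\omega_j)&&(j\le K),\label{B2}\\
A_jh_j&=\lambda_j(1-\omega_j)-A_{j-1}(\omega_j-s^j_{j-1})=B_j-a_j\omega_j&&(j\le K+1).\label{B3}
\end{align}
The maximum of $Q_j(1,\cdot)$ is half its linear part at the maximizer. Together with \eqref{B1} and induction on $l$, this gives
\begin{equation}\label{B4}
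Z_j=\sum_{k=1}^{K+1}\lambda_ks^j_k,\qquad\text{and}\qquad \sum_{k\le l}\lambda_ks_k^j-B_ls^j_l\ \text{ is the same for all } j\ge l .
\end{equation}

\subsection{The multipliers of an optimal design}
Fix an optimal design and assume \eqref{above}. The quantity $Z$ is a maximum of affine functions of the design, indexed by the compact set of pairs $(j,s)$ with $s\in\cS_j\cap[0,1]^{K+1}$. Its subdifferential is the convex hull of the active gradients. So there is a finitely supported measure $W$ of mass $R^2$ on the active pairs such that our design minimizes the affine function
\[
\mathcal L=\int\bigl(Q_j(1,s)-q\bigr)\,dW+\delta^2\Gamma
\]
over all designs, with minimum $2\bar q\,\cU_K$.

In $L^2(W)$ define $v(j,s)=1$, $g_k(j,s)=s_k$ and $d_k=g_k-g_{k+1}$. Let subscripts on norms restrict the index $j$. Then
\[
\mathcal L=\sum_k\lambda_k\bigl(2\ip{v}{g_k}-\|g_k\|^2\bigr)-\sum_kA_k\|d_k\|^2-\Lambda\|g_{K+1}\|^2_{\le K}-qR^2+\sum_k\gamma_k\bigl(\delta^2-\|g_k\|_{>k}^2\bigr).
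\]
Minimality in $\gamma_k$ gives
\begin{equation}\label{norm}
\|g_k\|_{>k}\le\delta,\qquad\text{with equality if }\gamma_k>0 .
\end{equation}
Comparison with the design $\lambda_l=1$, $\gamma=0$ gives, for each $l\le K+1$,
\begin{equation}\label{compare}
2\bar q\,\cU_K\le2\ip{v}{g_l}-\|g_l\|^2-\Lambda\|g_{K+1}\|_{\le K}^2-qR^2\le\bar q\|v\|^2_{\ge l}-\|v-g_l\|_{\ge l}^2 .
\end{equation}
For the second inequality, note that an atom with $j<l$ has $s_l=s_{K+1}$, and $2s_l-(1+\Lambda)s_l^2-q\le0$. If $\|g_l\|_{\ge l}\le\delta$, the right side of \eqref{compare} is at most $2\bar q\,\cE_\infty$ by \eqref{floor}. So \eqref{above} forces
\begin{equation}\label{strict}
\|g_l\|_{\ge l}>\delta\qquad(1\le l\le K+1).
\end{equation}

By \eqref{norm} and \eqref{strict}, every index $j$ carries a mass $W_j>0$. Hence $Z_j=Z>q$ for all $j$. Since $A_1=0$ would give $Z_1=q$, we have $A_1>0$. The atoms of $W$ are therefore the pairs $(j,s^j)$. We identify $L^2(W)$ with $\R^{K+1}$, so that the $j$th coordinates of $v$ and $g_k$ are $\sqrt{W_j}$ and $\sqrt{W_j}\,s_k^j$.

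Conditions (a) and (b) of Lemma~\ref{lem-chain} hold. By \eqref{compare} with $l=K+1$, the right side of \eqref{chainvalue} is at least $2\bar q\,\cU_K$. It remains to prove (c).

In the next two lemmas, for a fixed $l\le K$, scalars without a subscript have index $l$ and primed scalars have index $l+1$. We also put
\[
x=s_l^{l+1}=T_l(\omega'),\qquad \tilde B=B+qA(1-A).
\]

\begin{lemma}\label{lem-order}
For every $l\le K+1$ we have $\lambda_l>0$, $\omega_l<1$, and
\begin{equation}\label{order}
s^j_l<\omega_l\quad(j>l),\qquad\qquad s^l_k<\omega_l\quad(k<l).
\end{equation}
For $l\le K$ we have $\gamma_l>0$ and $h_l>q(1-\omega_l)$. For $l<K$,
\begin{equation}\label{gap}
\tilde B(\omega-x)\ge\frac{h'}{1-\omega'}\,A(\omega'-x).
\end{equation}
\end{lemma}

\begin{proof}
We prove the first part of \eqref{order} by backward induction. It is vacuous for $l=K+1$.

Suppose it holds at $l$, and let $k<l$. By \eqref{B1}, a single affine map with positive intercept sends $s^j_l$ to $s^j_k$ for all $j\ge l$. If $s_k^l\ge\omega_l$, this map dominates the identity on $[0,\omega_l]$, so $\|g_k\|_{>k}\ge\|g_l\|_{\ge l}$. That contradicts \eqref{norm} and \eqref{strict}. Thus the second part of \eqref{order} holds at $l$. If $l\le K$, then \eqref{B4} and \eqref{B2} give
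\[
q<Z\le A_l\omega_l+(1-A_l)s^l_{l+1}=q+A_l\bigl(h_l-q(1-\omega_l)\bigr),
\]
so $h_l>q(1-\omega_l)$. In all cases \eqref{B3} now yields $\lambda_l(1-\omega_l)>0$.

For the induction step, suppose these facts hold at $l+1$. By \eqref{B4} and \eqref{B2}, the equality $Z_l=Z_{l+1}$ reads
\[
\tilde B(\omega-x)=\lambda'\omega'+(1-A')s^{l+1}_{l+2}-q(1-A)(1-A+Ax),
\]
where the middle term is absent if $l=K$. By \eqref{B3}, $1-A+Ax=1-A'+A'\omega'+A'h'$. Hence
\[
\tilde B(\omega-x)=\begin{cases}\bar q\lambda'\omega',&l=K,\\ h'\bigl(\lambda'-q(1-A)A'\bigr),&l<K.\end{cases}
\]
For $l<K$, \eqref{B3} and $h'>q(1-\omega')$ give $\lambda'-qA'\ge A(\omega'-x)/(1-\omega')$. This proves \eqref{gap}. In both cases $\omega>x$. Since $T_l$ is increasing, $s^j_l\le x<\omega$ for all $j>l$, which completes the induction.

Finally, \eqref{B1} and \eqref{B3} give $\gamma x=a(\omega-x)+A(\omega'-x+h)>0$.
\end{proof}

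All $\lambda_l$ and $\gamma_l$ are positive, so the design is an interior point. Stationarity of $\mathcal L$ in $\gamma_l$ and $A_l$ gives
\begin{equation}\label{kkt}
\|g_l\|_{>l}=\delta,\qquad t_l:=\ip{d_l}{v}=\ip{d_l}{g_l}\qquad(l\le K).
\end{equation}

\begin{lemma}\label{lem-sign}
For every $l\le K$, $t_l\ge0$.
\end{lemma}

\begin{proof}
Put $z_j=s^j_{l+1}$ for $j>l$. By \eqref{kkt} and \eqref{fixed},
\begin{equation}\label{t}
(1-\omega)t_l=\ip{d_l}{g_l-\omega v}=\sum_{j>l}W_j(z_j-s^j_l)(\omega-s^j_l),
\end{equation}
and
\begin{equation}\label{incr}
z_j-s_l^j=(1-\rho)(z_j-c)=\frac{B}{Ac}(s^j_l-c).
\end{equation}
Lemma~\ref{lem-order} gives $c<x<\min\{\omega,\omega'\}$. So the term $j=l+1$ in \eqref{t} is positive, and in particular $t_K>0$. Let $l<K$ and assume $t_{l+1}\ge0$.

\emph{Case 1: $c\le c'$.} By \eqref{t} and \eqref{incr} at $l+1$,
\[
\sum_{j>l+1}W_j(z_j-c')(\omega'-z_j)\ge0 .
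\]
Adding $\sum_{j>l+1}W_j(z_j-c')^2$ and using $\omega'>c'$, we also get $\sum_{j>l+1}W_j(z_j-c')\ge0$. In \eqref{t}, the factor $\omega-s_l^j=(\omega-x)+\rho(\omega'-z_j)$ is positive, and $z_j-s_l^j\ge(1-\rho)(z_j-c')$. The two inequalities therefore show that the terms $j>l+1$ have a nonnegative sum.

\emph{Case 2: $c>c'$.} Put $b=(1-\rho)c$ and $\tau=A'h'/B'$. Then $x=b+\rho\omega'$, and $1-\tau=a'\omega'/B'\in(0,1)$ by \eqref{B3}. By \eqref{incr} at $l+1$,
\[
0\le t_{l+1}=\ip{d_{l+1}}{g_{l+1}}=W'h'\omega'-\frac{B'}{A'c'}\sum_{j>l+1}W_jz_j(z_j-c').
\]
Since $c>c'$ and $z_j\ge0$, this implies $\sum_{j>l+1}W_jz_j(z_j-c)\le W'\omega'\tau c$. Define
\[
X=\frac1{W'\omega'}\sum_{j>l}W_j(z_j-s^j_l)z_j,\qquad Y=\frac1{W'\omega'}\sum_{j>l}W_j(z_j-s^j_l)s^j_l .
\]
The last inequality gives $X\le\omega'-x+\tau b$. Because $\|g_{l+1}\|_{>l+1}=\|g_l\|_{>l}=\delta$,
\[
X+Y=\frac{\|g_{l+1}\|_{>l}^2-\|g_l\|^2_{>l}}{W'\omega'}=\omega' .
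\]
Hence $Y\ge\chi:=x-\tau b$. Multiply \eqref{t} by $b$ and use $b=s_l^j-\rho z_j$. This gives
\begin{align*}
\frac{b(1-\omega)t_l}{W'\omega'}&=\omega(Y-\rho X)-bY=\bigl((1+\rho)\omega-b\bigr)Y-\rho\omega\omega'\\
&\ge(\omega-x)\bigl(\rho\chi+(1-\tau)b\bigr)+\rho\,(x\chi-\tau b\omega'),
\end{align*}
where we used $\omega>b$, replaced $Y$ by $\chi$, and rearranged.

We bound the terms on the right. First, $\chi\ge(1-\tau)x\ge(1-\tau)c$, and so $\rho\chi+(1-\tau)b\ge(1-\tau)c$. Next, $a'\ge(1-\rho)A'$ by \eqref{rec}, and so
\[
\tau b\omega'=(1-\tau)\,c\,h'\,\frac{(1-\rho)A'}{a'}\le(1-\tau)\,c\,h' .
\]
Therefore
\[
\frac{b(1-\omega)t_l}{W'\omega'}\ge(1-\tau)\,c\,\bigl[\omega-x-\rho(h'-x)\bigr].
\]
If $h'\le x$, the bracket is positive. If $h'>x$, then $H=h'/(1-\omega')$ exceeds both $c$ and $q$. In that case \eqref{fixed} gives
\[
\rho\tilde B=A\bigl[(1-\rho)c+\rho q(1-A)\bigr]\le AH,
\]
and \eqref{gap} yields $\omega-x\ge\rho(\omega'-x)\ge\rho(h'-x)$. So $t_l\ge0$ in both cases.
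\end{proof}

We can now verify (c). Let $i\le l$ and $T=T_i\circ\dots\circ T_{l-1}$, the identity if $i=l$. On the coordinates $j\ge l$, which support $d_l$, we have $g_i=T(0)v+(T(1)-T(0))g_l$. By \eqref{kkt} and Lemma~\ref{lem-sign},
\[
\ip{d_l}{g_i}=T(1)\,t_l\le t_l=\ip{d_l}{v}.
\]
Lemma~\ref{lem-chain} gives $\cE_K\ge\cU_K$, and Theorem~\ref{thm-main} is proved. \qed

\section{Proofs of Theorems \ref{thm-finite} and \ref{thm-rate}}\label{app-floor}

Testing $Q_{K+1}$ on constant vectors shows that every design satisfies
\begin{equation}\label{const}
Z\ge1/(1+\Gamma).
\end{equation}
For $p\in(0,1)$ with $p\ge q$, put $\bar p=1-p$. Call a design \emph{$p$-proportional} if $A_K=1$ and $\gamma_k=\lambda_k\bar p/p$ for all $k\le K$. Then $\Gamma=\bar p/p$ and $Z_{K+1}=p$. Indices with $A_k=0$ can be deleted, so we assume $A_1>0$.

Let $j\le K$, fix $s_j=p+\xi$, and maximize $Q_j(1,s)$ over the other entries. The result is
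\[
pA_{j-1}+\lambda_j(2p-p^2)+2\bar p\lambda_j\xi-a_j\xi^2-A_j(p+\xi)^2+q(1-\bar pA_j+A_j\xi)^2 .
\]
Put
\[
u_j=p-q+q\bar pA_j,\qquad \eta_j=\bar p\lambda_j-A_ju_j,\qquad M_j=a_j+A_j-qA_j^2\in[\bar qA_j,2A_j].
\]
The best $\xi$ is $\eta_j/M_j$, and
\begin{equation}\label{prop}
Z_j-p=p\eta_j+\eta_j^2/M_j-u_j(1-A_j).
\end{equation}
Since $p+\eta_j/M_j=\omega_j\ge0$, we have $Z_j\le p$ whenever $\eta_j\le0$.

\subsection{Proof of Theorem \ref{thm-finite}}
Let $p=\delta/R\in(q,1)$. By \eqref{const}, every design satisfies
\[
R^2(Z-q)+\delta^2\Gamma\ge R^2(Z-q)+\delta^2(1/Z-1)\ge2\bar q\,\cE_\infty ,
\]
with equality exactly when $Z=1/(1+\Gamma)=p$. In that case the constant vector $p$ maximizes $Q_{K+1}(1,\cdot)$, and its stationarity equations say that the design is $p$-proportional. So $\cE_K=\cE_\infty$ if and only if some $p$-proportional design of length at most $K$ makes \eqref{prop} nonpositive for all $j$.

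To build one, start from $A=1$ and step backward with $\eta_j=0$, truncating at $A=0$ if necessary. As $u_j\ge p-q>0$, the values $A_j$ decrease geometrically. Since $Z_1\to q<p$ as $A_1\to0$, we can stop after finitely many steps. Thus $K_*<\infty$.

The stated limit corresponds to $p\to0$ with $q/p<1$ fixed. Then $u_j\sim p-q+qA_j$ uniformly, and $u_j$ is of order $p$. Put
\[
\psi(A)=\sqrt{2A(1-A)(p-q+qA)},\qquad I=\int_0^1\frac{dA}{\psi(A)}.
\]
If \eqref{prop} is nonpositive, then $\lambda_j\le(1+o(1))\psi(A_j)+O(p)$. Count the steps needed to cross $[\epsilon,1-\epsilon]$ and then let $\epsilon\to0$. This gives $K_*\ge(1-o(1))I$.

Conversely, step backward from $A=1$, again truncating at $0$, with
\[
\eta_j=\begin{cases}(1-\epsilon)\psi(A_j),&A_j\in[\epsilon,1-\epsilon],\\ c\min\{\psi(A_j),1-A_j\},&\text{otherwise.}\end{cases}
\]
In the first range $\gamma_{j-1}\to\infty$, so $M_j\sim2A_j$ and \eqref{prop} is nonpositive for small $p$. This range takes at most $(1+o(1))I/(1-\epsilon)$ steps. In the second range \eqref{prop} is nonpositive for a small constant $c>0$ depending only on $q/p$. There each untruncated step has $\lambda_j\ge c'\bigl(\sqrt{pA_j(1-A_j)}+pA_j\bigr)$, so this range takes $O(1+\sqrt{\epsilon/p})$ steps. Letting $\epsilon\to0$ gives $K_*\sim I$. The substitution $1-A=\sin^2\vartheta$ gives the stated integral. \qed

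\subsection{Proof of Theorem \ref{thm-rate}}
For $\rho\in[0,1]$, let $r(\rho)\in(0,1)$ be the unique root of
\[
\Lambda(1-r)^2=r(2-\rho r),
\]
and put
\[
G(\rho)=\frac1{2-\rho\,r(\rho)+\Lambda(1-r(\rho))}=\frac{r(\rho)}{\Lambda(1-r(\rho))}.
\]
Both functions are continuous and increasing, and $G$ takes values in $(0,1)$. The equation $G(\rho)=\rho$ gives $r(\rho)=(1-2\rho)/(1-\rho^2)$ and then $\Lambda\rho^2(2-\rho)=1-2\rho$. So $\zeta$ is the only fixed point of $G$, and $r(\zeta)=\varrho$. Moreover, $G(\rho)>\rho$ below $\zeta$ and $G(\rho)<\rho$ above it. With $r_j=A_{j-1}/A_j$, the recursion \eqref{rec} reads
\begin{equation}\label{rho}
\frac{a_j+A_j}{A_j}=2-\rho_{j-1}r_j,\qquad \frac1{\rho_j}=2-\rho_{j-1}r_j+\frac{\gamma_j}{A_j}.
\end{equation}
Implied constants below do not depend on $K$.

\emph{Upper bound.} For a $q$-proportional design, $\gamma_j/A_j=\Lambda(1-r_j)$, and \eqref{prop} becomes
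\[
Z_j-q=q\bar qA_j\Bigl[\frac{\Lambda(1-r_j)^2}{2-\rho_{j-1}r_j}-r_j+O(A_j)\Bigr].
\]
Fix $\zeta'\in(\zeta,1)$. Choose $r'>r(\zeta')$ so close to $r(\zeta')$ that $2-\zeta'r'+\Lambda(1-r')\ge1/\zeta'$. For the last $n$ indices take $A_{j-1}=A_j-qA_j^2$, so that $\eta_j=0$. For $2\le j\le K-n$ take $r_j=r'$.

Since $\rho_1=1/(2+\Lambda)\le G(0)\le\zeta'$, \eqref{rho} gives $\rho_j\le\zeta'$ for all $j\le K-n$. For a large fixed $n$, the value $A_{K-n}$ is so small that the bracket is negative for $2\le j\le K-n$. Hence $Z_j\le q$ for all $j\ge2$, while $Z_1-q=O(A_1)=O(r'^K)$. As $\Gamma=\Lambda$, we get $\cE_K-\cE_\infty=O(r'^K)$. Here $r'$ can be taken arbitrarily close to $\varrho$.

\emph{Lower bound.} Take an optimal design and put
\[
E=2\bar q(\cE_K-\cE_\infty)=R^2(Z-q)+\delta^2(\Gamma-\Lambda).
\]
By \eqref{const} and $Z>q$, we have $\Gamma-\Lambda\ge-(Z-q)/q^2$. Thus $E\ge(R^2-\delta^2/q^2)(Z-q)>0$, and both $Z-q$ and $|\Gamma-\Lambda|$ are $O(E)$. In particular \eqref{above} holds, so $A_1>0$. By the upper bound, $E\to0$.

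For $i\le K$ put $\Gamma_i=\sum_{k\le i}\gamma_k$ and $S_i=\bar qA_i-q\Gamma_i$. Test $Q_{K+1}$ on $s_k=q+\xi\mathbf 1_{k\le i}$. This gives $2\xi S_i-\xi^2(2A_i+\Gamma_i)\le O(E)$ for all $\xi$, and therefore
\begin{equation}\label{S}
|S_i|=O\bigl(E+\sqrt{EA_i}\bigr).
\end{equation}
The case $i=K$ shows that $A_K\to1$.

Next, for $j\le K$, test $Q_j$ on $s_k=q+\xi\rho_k\cdots\rho_{j-1}$ for $k\le j$ and $s_k=q$ for $k>j$, where $\xi=\bar q\lambda_j/(a_j+A_j)\le1$. The products increase with $k$ and are at most $1$. So summation by parts and \eqref{S} bound the linear terms with $k<j$, and we obtain
\[
\frac{\bar q^2\lambda_j^2}{a_j+A_j}\le q\bar qA_{j-1}+O\bigl(E+\sqrt{EA_j}\bigr).
\]
Let $N$ be large. Whenever $A_j\ge NE$, this inequality, \eqref{S} and \eqref{rho} give
\[
\Lambda(1-r_j)^2\le r_j(2-\rho_{j-1}r_j)+O(N^{-1/2}),\qquad \frac{\gamma_j}{A_j}=\Lambda(1-r_j)+O(N^{-1/2}).
\]
It follows that
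\[
r_j\ge r(\rho_{j-1})-\epsilon_N,\qquad \rho_j\ge G(\rho_{j-1})-\epsilon_N,
\]
where $\epsilon_N\to0$ as $N\to\infty$, uniformly in $j$ and $K$.

Fix $\zeta''\in(0,\zeta)$. Take $N$ so large that $2\epsilon_N<r(0)$ and $G(\rho)-\rho\ge2\epsilon_N$ on $[0,\zeta'']$. For large $K$ there is a first index $j_0\le K$ with $A_{j_0}\ge NE$. It has $r_{j_0}\ge r(0)/2$, so $A_{j_0}=O(NE)$.

After $j_0$, the value $\rho_j$ increases by a fixed positive amount at each step as long as it is below $\zeta''$. Since $G$ is increasing, it never falls back below $\zeta''$. Hence $r_j\ge r(\zeta'')-\epsilon_N$ for all but a bounded number of indices $j>j_0$, and $r_j\ge r(0)/2$ for the others. Therefore
\[
A_K\le C\,E\,\bigl(r(\zeta'')-\epsilon_N\bigr)^{-K},
\]
with $C$ independent of $K$. As $A_K\to1$, this gives $\liminf_{K\to\infty}E^{1/K}\ge r(\zeta'')-\epsilon_N$. Letting $N\to\infty$ and then $\zeta''\uparrow\zeta$, we obtain $\liminf_{K\to\infty}E^{1/K}\ge\varrho$, which matches the upper bound. \qed

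\end{document}
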